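# Exact Quotas from First-Fit Ledgers: Exponentially Many Ledgers, or One with Keyed Multi-Effect Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-fit monitor charges each call to the first grant that can pay for it. When grants overlap, it may refuse a workflow that the grants could have paid for, and Barth and Mitchell showed that no online choice of grant avoids this. We ask whether a *different* first-fit policy can admit exactly the workflows that a given list of $n$ grants can pay for. We assume fixed resource sets, finite quotas in that list, serialized calls and no refunds.

The Agenra policy language suggests two means: checking a call against several ledgers, and expanding it into several effects. With one effect per call, $\Theta(2^n/n)$ ledgers are necessary and sufficient in the worst case, however large each ledger is. With several effects per call, one ledger suffices, provided each call carries an untrusted one-use key. The policy's size is polynomial in $n$, the number of resources and the total quota. Keys alone do not give a polynomial bound, and they can be dropped if effect multiplicities are written in binary.

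For policies compiled in this way, widening or reordering the original grants never loses a workflow.

## 1 Introduction

An application that issues consumable grants usually means that an agent may do whatever those grants can pay for. A first-fit monitor enforces less. Agenra, the verified authorization system of Ammanaghatta Shivakumar, Priya and Gao [3], addresses one consequence: a revision that adds authority can break a working client. It keeps the allocator and checks each revision.

Suppose a task has one use of $\{a,b\}$ and one use of $\{a,c\}$. These grants can pay for the client $ab$ and for the client $ac$. An allocator that has seen only $a$ must charge one grant, and so loses one client. This is the obstruction of Barth and Mitchell [5], restated in [3] as the proposition "Unknown future calls." The known remedies restrict the grants, reassign earlier charges, or allow overspending.

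The obstruction assumes that the monitor's counters are the original grants. Yet a monitor only has to answer Allow or Deny, and it never has to say which original grant paid. We therefore ask:

> Can a list of grants be compiled into an ordinary first-fit policy that admits exactly what the list can pay for, and how large must that policy be?

Two features of Agenra make this plausible. A call must pass both a user ledger and an application ledger, and a call may declare several effects. Two ledgers already resolve the example above. In general, we find an exponential gap between the two features.

The contributions are:

1. **A tight bound for single-effect calls.** Exact enforcement of $n$ grants takes $\Theta(2^n/n)$ ledgers in the worst case. Two ledgers can fail for five grants (Theorem 3). A lower bound of $2^{\Omega(n^{1/5}\log n)}$ holds even for clients that never repeat a resource, and hence for keyed calls with enough keys (Theorem 4).
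2. **A sharp replay bound.** First-fit serves $T$ successive feasible clients of length at most $\ell$ from $T+\lfloor\ell/2\rfloor$ copies of the grants (Theorem 5).
3. **A compiler into one exact ledger.** Its output is polynomial in the numbers of grants and resources and in the total quota. It needs either one-use keys, which Agenra's syntax can express, or binary effect multiplicities, which extend that syntax (Theorem 7).

## 2 Ledger and Client Model

We use the quota fragment of [3]. Resource sets are fixed, calls are serialized, and charges are never refunded. Slots, labels and approvals are outside the model.

**Ledgers.** Let $\Sigma$ be a finite set of resources. A *client* is a word over $\Sigma$, and its letters are *calls*. A *subword* is obtained by deleting any of the calls.

A *grant* $(S,q)$ has a set $S\subseteq\Sigma$ and a quota $q\in\mathbb N\cup\{\infty\}$. We view it as $q$ consecutive *units*, each matching the resources in $S$. A *ledger* is a finite list of grants. Under first-fit, each call takes the first unused unit that matches it.

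A ledger *admits* $w$ if every call obtains a unit, and otherwise *rejects* it. For an admitted $w$, let $U(w)$ be the set of units used, so $|U(w)|=|w|$. When an argument involves finitely many clients, an unlimited quota can be replaced by a large finite one.

**Contracts.** A *contract* is a finite collection of ledgers with separate counters. It admits a client when all its ledgers do. Agenra's contracts have two ledgers.

**The intended clients.** A *specification* is a list $G=((S_1,q_1),\dots,(S_n,q_n))$ with finite quotas. A client is *feasible* if its calls can be assigned to distinct matching units of $G$. Write
$$\Gamma(x)=\{i:x\in S_i\},\qquad q(X)=\sum_{i\in X}q_i .$$
Let $c_X(w)$ count the calls $x$ in $w$ with $\Gamma(x)\subseteq X$. By Hall's theorem,
$$w\text{ is feasible}\iff c_X(w)\le q(X)\ \text{ for every }X\subseteq[n].\tag{1}$$
A contract is *exact* for $G$ if it admits precisely the feasible clients. Its grants need not resemble those of $G$.

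## 3 How Two Ledgers Handle the Two-Grant Task

For the introduction's grants, condition (1) allows at most one $b$, at most one $c$, and at most two calls in total. Install
$$\text{user: }(\{b\},1),\ (\{c\},1),\ (\{a\},2),\qquad\text{application: }(\{a,b,c\},2).$$
The user ledger enforces the first two limits, and the application ledger enforces the third. Neither rejects a feasible client, so the contract is exact.

In particular, it admits both $ab$ and $ac$. Every charge is irrevocable, but no charge records which original grant paid for $a$.

## 4 What Additional Ledgers Can Enforce

Each ledger of an exact contract must admit every feasible client. We show that such a ledger can reject only a few of the minimal infeasible clients that we construct.

### 4.1 Units Behind a Rejection

The first lemma is the familiar monotonicity of greedy matching (compare [11]).

**Lemma 1 (Subwords).** *If a ledger admits $w$ and a subword $v$ of $w$, then $U(v)\subseteq U(w)$.*

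*Proof.* Run the two clients together. We show that the inclusion holds after each call. A call that occurs only in $w$ preserves it. Suppose a shared call takes the unit $g$ in the run of $v$. All earlier matching units are used in that run, and hence in the run of $w$. So in the run of $w$, either $g$ is already used or this call takes it. ∎

**Lemma 2 (Isolation).** *Suppose a ledger admits $u$ and $y$ and rejects $uz$, where $z$ is one call. Suppose it admits $yu'z$ for every proper subword $u'$ of $u$. Then $U(y)\cap U(u)=\varnothing$.*

*Proof.* Let $u'$ consist of the calls of $u$ whose units, in the run of $u$, lie outside $U(y)$. Run $u'$ after $y$. By induction, each retained call takes its old unit. Indeed, that unit is free, and every earlier matching unit has been taken by $y$ or by an earlier retained call. Thus $U(yu')=U(y)\cup U(u)$.

All units matching $z$ lie in $U(u)$, so $yu'z$ is rejected. Hence $u'=u$. ∎

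### 4.2 The Number of Ledgers

**Theorem 3 (Ledger count).** *Assume one effect per call.*

1. *Every specification with $n$ grants has an exact contract with $O(2^n/n)$ ledgers.*
2. *For every $n\ge3$, some specification with $n$ grants has no exact contract with fewer than $2^{n-1}/n-1$ ledgers. It has $O(n^2)$ resources and total quota $O(n^2)$, and each resource belongs to at most two grants.*

For $n=5$, the lower bound already exceeds two.

*Proof of part 1.* For $K\subseteq[n]$, let the ledger $R_K$ contain, in order:

- for each $i\notin K$, a grant of quota $q_i$ for the resources with $\Gamma(x)\setminus K=\{i\}$;
- a grant of quota $q(K)$ for the resources with $|\Gamma(x)\setminus K|\le1$;
- an unlimited grant for the remaining resources.

Let $d_i$ count the calls of $w$ with $\Gamma(x)\setminus K=\{i\}$. Then $R_K$ admits $w$ exactly when
$$c_K(w)+\sum_{i\notin K}\max(0,d_i-q_i)\le q(K).$$
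A feasible client satisfies this inequality, since any assignment charges at least the left side to the grants in $K$. The inequality also implies (1) for $X=K$ and for every $X=K\cup\{i\}$.

Cooper, Ellis and Kahng [10, Theorem 9, radius one] prove that there is a family of $O(2^n/n)$ subsets of $[n]$ from which every subset arises by deleting at most one element. Use the ledgers $R_K$ whose sets $K$ are the complements of its members. Together they enforce all of (1). ∎

*Proof of part 2.* Let $m=n-1$. Take grants $1,\dots,m$ of quota $m$, and a *hub* grant of quota $m^2$. The resources are:

- $z$, which belongs only to the hub;
- $s_i$, which belongs to grant $i$ and the hub;
- $e_{ij}$ for $i<j$, which belongs to grants $i$ and $j$.

For $I\subseteq[m]$, let $s_I$ be the concatenation of the words $s_i^m$ for $i\in I$, in increasing order. For $X\subseteq[m]$ with $|X|\ge2$, let $e_X$ list each $e_{ij}$ with $i,j\in X$ once, and put
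$$u_X=s_X\;e_X\;z^{\,m^2-\binom{|X|}2}.$$

**The test clients.** The client $u_X$ is feasible. Assign each $e_{ij}$ to either of its grants, which puts at most $m-1$ calls on each grant. Fill the rest of grant $i$ with calls $s_i$, and assign all remaining calls to the hub. This fills the hub and the grants in $X$ exactly. No call of $u_Xz$ matches any other grant, so $u_Xz$ is infeasible.

Deleting any one call of $u_X$ makes room for the last $z$:

- Deleting a $z$ frees a hub unit.
- If we delete $e_{ij}$, assigned to grant $i$, then one $s_i$ can move from the hub to grant $i$.
- To delete an $s_i$, start from an assignment that gives grant $i$ at least one call of $e_X$. Some $s_i$ is then on the hub, and equal calls are interchangeable.

Thus, for every proper subword $u'$ of $u_X$, the client $u'z$ is feasible using only the hub and the grants in $X$.

Fix a ledger $R$ that admits all feasible clients. Let $\mathcal X$ be the family of sets $X$ for which $R$ rejects $u_Xz$. We show that $|\mathcal X|\le m+1$.

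For $X\in\mathcal X$, write $A_X=U(u_X)$. Lemmas 1 and 2 give two facts:

- **(In)** If $y$ is a subword of $u_X$, then $U(y)\subseteq A_X$.
- **(Out)** If $y$ is feasible using only grants in $[m]\setminus X$, then $U(y)\cap A_X=\varnothing$.

**The units used.** Let $Z$ be the set of units of $R$ that match $z$. The rejection of $u_Xz$ and (In) give $U(s_X)\cup Z\subseteq A_X$. The client $s_Xz^{m^2}$ is feasible, has length $|u_X|$, and uses only units in $U(s_X)\cup Z$. Counting gives
$$A_X=U(s_X)\cup Z.\tag{2}$$

**The possible patterns.** The *pattern* of a unit $g$ of $R$ is $\{X\in\mathcal X:g\in A_X\}$. Put $\mathcal X_i=\{X\in\mathcal X:i\in X\}$. We claim that every pattern lies in
$$\mathcal P=\{\varnothing,\ \mathcal X,\ \mathcal X_1,\dots,\mathcal X_m\}.$$

Units in $Z$ have pattern $\mathcal X$. By (2), any other unit $g$ with a nonempty pattern lies in some $U(s_I)$. Choose such an $I$ minimal under inclusion. It is nonempty.

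Let $Y\in\mathcal X$. By (In) and (Out), $U(s_{I\cap Y})$ lies inside $A_Y$ and $U(s_{I\setminus Y})$ lies outside it. Both are subsets of $U(s_I)$ by Lemma 1. Their sizes add up to $|U(s_I)|$, so they partition it. By minimality, either $I\subseteq Y$ and $g\in A_Y$, or $I\cap Y=\varnothing$ and $g\notin A_Y$. Hence $g$ has pattern $\mathcal X_i$ for any $i\in I$, proving the claim.

**Counting rejections.** Consider the unit taken by the one-call client $e_{ij}$. By (In) and (Out), its pattern is $\mathcal X_i\cap\mathcal X_j$. Therefore $\mathcal P$ is closed under intersection.

For each $X\in\mathcal X$, the family
$$\bigcap_{i\in X}\mathcal X_i=\{Y\in\mathcal X:Y\supseteq X\}$$
is thus a nonempty member of $\mathcal P$. It determines $X$, which is its least element. So $|\mathcal X|\le m+1=n$.

An exact contract must reject all $2^{n-1}-n$ clients $u_Xz$, and each of its ledgers rejects at most $n$ of them. ∎

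### 4.3 Clients That Never Repeat a Call

The preceding proof repeats calls. The compiler in Section 6 uses keys that make all calls distinct. We now show that distinctness alone does not remove the exponential cost.

Call a client *simple* if no resource occurs in it twice.

**Theorem 4 (Distinct calls).** *Assume one effect per call. For infinitely many $n$, there is a specification with $n$ quota-one grants and $O(n^2)$ resources such that any contract agreeing with feasibility on all simple clients has $2^{\Omega(n^{1/5}\log n)}$ ledgers.*

*Proof.* Let $p\ge2$ and $M=p^4+1$. The grants are vertices in layers $0,\dots,p+1$. The two end layers have one vertex each, and the other layers have $M$ each. Thus $n=pM+2$.

Each pair of vertices in consecutive layers is an *edge*, which is a resource belonging to those two grants. A resource $o$ belongs only to the vertex of layer $0$. A resource $z$ belongs only to the vertex of layer $p+1$.

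A *path* $X$ chooses one vertex per layer. Let $u_X$ be $o$ followed by the edges of $X$ in order. Assigning each edge to its later endpoint shows that $u_X$ is feasible. The client $u_Xz$ is infeasible, since it has $p+3$ calls confined to $p+2$ grants.

After one call of $u_X$ is deleted, the remaining calls and $z$ fit on the vertices of $X$. Edges before the gap take their later endpoints, and edges after it take their earlier endpoints.

Fix a ledger $R$ that admits all feasible simple clients. Let $\mathcal X$ be the set of paths $X$ for which $R$ rejects $u_Xz$. We prove that
$$|\mathcal X|\le M^{(7p+1)/8}.\tag{3}$$
There are $M^p$ paths, so (3) forces at least $M^{(p-1)/8}=2^{\Omega(n^{1/5}\log n)}$ ledgers. Assume that $\mathcal X$ is nonempty.

**Fixing popular vertices.** For $I\subseteq[p]$, call the layers in $I\cup\{0,p+1\}$ *fixed* and the others *free*. Put
$$\omega(I)=\tfrac34|I|+\tfrac18\,(\text{number of pairs of consecutive fixed layers}).$$
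Choose $I$ and one vertex in each of its layers to maximize $|\mathcal Y|\,M^{\omega(I)}$, where $\mathcal Y$ is the set of paths in $\mathcal X$ through the chosen vertices. Among the maximizers, take $|I|$ largest.

If $I=[p]$, then $|\mathcal Y|=1$, and comparison with $I=\varnothing$ gives (3). We suppose that $I\ne[p]$ and derive a contradiction. The choice of $I$ has two consequences:

- Prescribing vertices in $j$ free layers leaves at most $M^{-3j/4}|\mathcal Y|$ paths of $\mathcal Y$.
- No free layer has two fixed neighbors. Fixing its most popular vertex would keep at least a $1/M$ fraction of $\mathcal Y$ and raise $\omega$ by one.

**Separating consecutive edges.** Start with $\mathcal Z=\mathcal Y$ and repeat the following step while possible. Find two consecutive edges of a path in $\mathcal Z$ that lie on exactly the same paths of $\mathcal Z$ and whose three layers are not all fixed. Delete those paths.

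Consider three consecutive layers, of which $j\ge1$ are free. One of the two outer layers is free. The edge avoiding that layer has at most $M^{j-1}$ possible values. Each value is involved in at most one deletion at these layers, since no path containing it survives that deletion. These layers therefore account for at most
$$M^{j-1}M^{-3j/4}|\mathcal Y|\le M^{-1/4}|\mathcal Y|$$
deleted paths. There are $p$ such triples of layers, and $pM^{-1/4}<1$. So the final $\mathcal Z$ is nonempty.

**Splitting the units.** Group the calls that occur in the clients $u_X$, for $X\in\mathcal Z$, into *classes*, according to which of these clients contain them. Write each class as a word in layer order.

Let $y_0$ be the class of calls that occur in all these clients. It contains $o$. Since there is a free layer, every surviving path has two consecutive edges in different classes. Hence $y_0$ is a proper subword of each $u_X$.

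Any other class $y$ lies on a single path. It has no two consecutive edges, because such edges are separated unless all three layers are fixed, in which case both are in $y_0$. Its edges are therefore vertex-disjoint.

Let $Y\in\mathcal Z$. If $Y$ omits $y$, then each edge of $y$ has an endpoint off $Y$. So $yu'z$ is simple and feasible for every proper subword $u'$ of $u_Y$, and Lemma 2 gives $U(y)\cap U(u_Y)=\varnothing$. On the other hand, every class contained in $u_Y$ uses only units of $U(u_Y)$, by Lemma 1.

Two distinct classes are distinguished by some $Y\in\mathcal Z$, so they use disjoint sets of units. By counting, $U(u_X)$ is the union of the sets $U(y)$ over the classes $y$ in $u_X$. Consequently
$$\bigcap_{X\in\mathcal Z}U(u_X)=U(y_0).$$
Every unit matching $z$ lies in this intersection. So $R$ rejects the feasible simple client $y_0z$, a contradiction. ∎

## 5 Replaying a Client Against Copies of Its Grants

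The compiler needs a feasibility test that first-fit can run. Let $G^{(L)}$ be the ledger made of $L$ consecutive copies of the whole list $G$. We show that, on such a ledger, the cost of first-fit's wrong choices stays bounded as more clients arrive.

**Theorem 5 (Replay).** *If $w_1,\dots,w_T$ are each feasible for $G$ and have length at most $\ell$, then $G^{(T+\lfloor\ell/2\rfloor)}$ admits $w_1\cdots w_T$. For every $\ell\ge2$, no smaller additive term works for all $G$ and $T$.*

*Proof.* Run the clients on enough copies to place every call. Let $\Phi(t,L)$ count the calls of $w_1\cdots w_t$ placed beyond copy $L$. Then $\Phi(0,L)=0$ and $\Phi(t,0)\le t\ell$.

Let $t,L\ge1$, and fix a feasible assignment for $w_t$. A call of $w_t$ that passes copy $L$ finds its assigned unit already used in that copy. Distinct calls have distinct assigned units. After $w_t$, copy $L$ has $\Phi(t,L-1)-\Phi(t,L)$ used units. Therefore
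$$\Phi(t,L)-\Phi(t-1,L)\le\Phi(t,L-1)-\Phi(t,L).\tag{4}$$

Put $C=\lfloor\ell/2\rfloor$. Let $f(j)=j(j+1)/2$ for $j\ge0$, and $f(j)=0$ for $j<0$. We prove $\Phi(t,L)\le f(t+C-L)$ by induction on $t+L$.

The case $t=0$ is immediate. For $L=0$, use $\ell\le2C+1$ and
$$f(t+C)-t(2C+1)=\tfrac12(C-t)(C-t+1)\ge0.$$
Otherwise put $j=t+C-L$. By (4),
$$2\Phi(t,L)\le f(j-1)+f(j+1)\le2f(j)+1.$$
Since $\Phi(t,L)$ and $f(j)$ are integers, $\Phi(t,L)\le f(j)$. In particular, $\Phi(T,T+C)=0$.

For sharpness, take quota-one grants $1,\dots,\ell$. Let $x_1$ belong to grant $1$, and let $x_i$ belong to grants $i-1$ and $i$ for $i\ge2$. Repeat the feasible client $w=x_\ell\cdots x_1$.

Let $\lambda_i$ count the used copies of grant $i$. These are always its first copies, so $x_i$ takes grant $i-1$ exactly when $\lambda_{i-1}\le\lambda_i$. After $t$ rounds, put $D_k=\lambda_1+\dots+\lambda_k-kt$ for $1\le k<\ell$. A round raises $D_k$ by one if $x_{k+1}$ takes grant $k$, and otherwise leaves it unchanged. The first part gives $D_k\le kC$. So in some round every $x_i$ takes grant $i$.

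In that round, neither grant $i-1$ nor grant $i$ is charged before $x_i$ arrives. Hence $\lambda_1>\dots>\lambda_\ell$ at its start. If $t$ rounds precede it, these integers have mean $t$, so $\lambda_1\ge t+(\ell-1)/2$. Thus $w^t$ needs at least $t+C$ copies. ∎

**Corollary 6 (A first-fit feasibility test).** *Let $N\ge1$ be an integer bounding the total quota of $G$. Put $C=\lfloor N/2\rfloor$ and $T=CN+1$. Then $w$ is feasible if and only if $G^{(T+C)}$ admits $w^T$.*

*Proof.* A feasible $w$ has length at most $N$, so Theorem 5 applies. If $w$ is infeasible, (1) gives a set $X$ with $c_X(w)\ge q(X)+1$. Since $T>Cq(X)$,
$$c_X(w^T)\ge Tq(X)+T>(T+C)\,q(X).$$
The copies of the grants in $X$ cannot serve these calls. ∎

## 6 From Overlapping Grants to One Exact Ledger

We now let a call declare several effects. An *expansion* $h$ assigns each call a fixed, nonempty word of effects. The ledger's grants match effects, which are charged in order by first-fit. As in [3], a call commits only if all its effects obtain units, and a denied call changes nothing.

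A *keyed call* is a pair $(x,k)\in\Sigma\times[N]$. The caller chooses the key, for example by numbering its calls. The key is not trusted and says nothing about allocation.

**Theorem 7 (Exact compilation).** *Let $G$ have $n$ grants, $\sigma\ge1$ resources and total quota at most $N$, where $N\ge1$ is an integer. In time polynomial in $n$, $\sigma$ and $N$, one can construct each of the following.*

1. *An expansion and one ledger that admit a keyed client exactly when its keys are distinct and its resources form a feasible client. There are $O((n+\sigma)N^3)$ grants and $O(\sigma N^3)$ effects per call. The expansion depends only on $\Sigma$ and $N$.*
2. *An expansion and one ledger that admit exactly the feasible clients, without keys. Here quotas and the lengths of runs of equal effects are written in binary.*

Take $C$ and $T$ from Corollary 6. Order $\Sigma$, and let $\bar w$ be $w$ sorted in that order. Sorting does not affect feasibility.

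### 6.1 Calls with One-Use Keys

A grant of quota $N$ can store a number $c\le N$ as its usage. If $N$ further effects are offered to it, exactly $c$ of them overflow. This lets a call read the earlier requests and replay them.

*Proof of part 1.* Use effects $\mathsf{key}_j$, $\mathsf{write}_{j,r,y}$ and $\mathsf{read}_{j,r,y}$, where $j\in[N]$, $r\in[T]$ and $y\in\Sigma$. With products denoting concatenation, define
$$h(x,k)=\mathsf{key}_k\ \prod_{j=1}^{N}\prod_{r=1}^{T}\mathsf{write}_{j,r,x}\ \prod_{r=1}^{T}\prod_{y\in\Sigma}(\mathsf{read}_{k,r,y})^{N}.$$
The ledger contains, in order:

- for each $j$, a quota-one grant for $\mathsf{key}_j$;
- for each $(j,r,y)$, a *register* of quota $N$ matching $\mathsf{write}_{j,r,y}$ and $\mathsf{read}_{j,r,y}$;
- for each $j$, a *test area*, which is a copy of $G^{(T+C)}$ in which a grant with set $S$ matches all $\mathsf{read}_{j,r,y}$ with $y\in S$;
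- an unlimited grant for all write effects.

Since $T=O(N^2)$, the sizes are as stated.

Suppose the calls admitted so far have distinct keys, and $(x,k)$ arrives. If $k$ has been used, its key effect fails. Otherwise let $w$ list the admitted resources followed by $x$. Its keys are distinct, so $|w|\le N$.

Write effects never fail, and no admitted call has issued a read with index $k$. After this call's writes, each register $(k,r,y)$ therefore holds the number of occurrences of $y$ in $w$, and test area $k$ is unused.

Of the $N$ effects $\mathsf{read}_{k,r,y}$, exactly that number pass the register. So test area $k$ receives the word $\bar w^{\,T}$. By Corollary 6, all reads succeed exactly when $w$ is feasible. Prefixes of feasible clients are feasible, so induction over the calls completes the proof. ∎

**Writing the policy in Agenra.** One can declare a tool for each pair $(x,k)$ with the constant effect list $h(x,k)$, and install the same ledger on both sides. A single tool with arguments $x$ and $k$ also works, at polynomial cost. It lists the effects of all pairs, tagged by pair, and the grants above ignore the tags. Unlimited permissions at the front use `where` clauses to absorb the effects whose tags differ from the arguments. One further effect is permitted only when both arguments are in range.

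**Comparison with additional ledgers.** Take the specification of Theorem 4 and $N=\max(\sigma,n)$. Giving each resource its own key turns any exact keyed single-effect contract into one that is exact on simple clients. For the same keyed interface, single effects thus need $2^{\Omega(n^{1/5}\log n)}$ ledgers, while several effects need one ledger of polynomial size.

### 6.2 Calls Without Keys

Without keys, repeated calls issue the same effects, and every test of a counter also charges it. We use multiplicities that make these extra charges negligible.

*Proof of part 2.* We first express infeasibility of clients of length at most $N+1$ as a monotone circuit. We use the standard simulation of greedy matching by comparator gates [9, 12]. The input $b_{y,j}$, for $y\in\Sigma$ and $1\le j\le N+1$, is true when $w$ contains at least $j$ copies of $y$.

These inputs select $\bar w^{\,T}$ as a subword of the template $\big(\prod_y y^{N+1}\big)^T$. Give each template position a bit $\alpha$, initially its input, meaning "present and not yet placed." Give each unit of $G^{(T+C)}$ a bit $\beta$, initially false, meaning "used." For each position in order, and each matching unit in order, set
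$$(\alpha,\beta)\leftarrow(\alpha\wedge\beta,\ \alpha\vee\beta).$$
This simulates first-fit. By Corollary 6, the OR of the final bits $\alpha$ is true exactly when $w$ is infeasible. The circuit has $s=O(\sigma N^6)$ nodes, each an input, the constant false, or a binary AND or OR.

**The ledger.** Number the nodes topologically, with the output last. Put $B=4N+5$ and $W_i=B^{s-i+1}$. The ledger has one grant per node, in that order. Grant $i$ has quota $jW_i$ if node $i$ is the input $b_{y,j}$, and quota $W_i$ otherwise.

A call $x$ issues the following *node effects*, for $i=1,\dots,s$ in turn.

| Node $i$ | Effects issued |
|---|---|
| Input $b_{y,j}$ | If $x=y$, then $W_i$ effects matching grant $i$ |
| Constant false | None |
| AND of nodes $a,b$ | $W_i$ effects matching grants $a,b,i$ |
| OR of nodes $a,b$ | $W_i$ effects matching grants $a,i$, then $W_i$ matching grants $b,i$ |

A final unlimited grant matches all node effects. Each call ends with one *check effect*, which matches only grant $s$.

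Over $N+1$ calls, the check effects and the effects of nodes after $i$ number at most
$$(N+1)\Big(1+2\sum_{i'>i}W_{i'}\Big)\le4(N+1)B^{s-i}<W_i.\tag{5}$$
Effects of nodes before $i$ do not match grant $i$.

**The invariant.** Consider call $t\le N+1$, after $t-1$ admitted calls. Evaluate the circuit on these $t$ calls. We prove two statements by induction on $i$:

- If node $i$ is true, grant $i$ is exhausted once this call has processed that node's effects.
- If node $i$ is false, grant $i$ has spare capacity through the end of this call.

A true input $b_{y,j}$ has been offered at least $jW_i$ of its own effects. A false one has been offered at most $(j-1)W_i$, and (5) bounds all its other charges. The constant false receives only charges counted in (5).

For a true gate, one batch of $W_i$ effects finds all the earlier grants it matches exhausted. That batch exhausts grant $i$. For a false gate, each of its effects matches the grant of an earlier false node. That grant has had spare capacity throughout the run, so none of these effects has ever reached grant $i$. By (5), grant $i$ is not exhausted.

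Taking $i=s$, the check effect succeeds exactly when the $t$ calls are feasible. By induction on $t$, admitted prefixes are feasible and so have length at most $N$. The analysis therefore covers every reachable call.

All multiplicities have $O(s\log B)$ bits. A run of equal effects can be charged with one subtraction per grant, so processing a call also takes polynomial time. ∎

### 6.3 Revising a Compiled Policy

**Corollary 8 (Revisions).** *Let the specification $G'$ arise from $G$ by widening, reordering or adding grants, or by raising quotas. Compile both using the same part of Theorem 7, with a common resource set and a common bound $N$. From a fresh task, the new policy admits every client admitted by the old one. It admits only clients that $G'$ can pay for.*

*Proof.* An assignment to units of $G$ remains an assignment in $G'$, and both policies are exact. ∎

## 7 Related Work

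**Consumable authority.** Barth and Mitchell [5] prove the online obstruction and decide a restricted authorization problem by maximum flow. They regain monotonicity by restricting the licenses or by allowing reassignment. Agenra [3] supplies the semantics used here. It certifies individual revisions and notes that searching for a feasible assignment would change the allocation semantics. Theorem 7 obtains the decisions of that search while keeping first-fit and irrevocable charges. We know of no earlier bound on the number of first-fit ledgers needed for exact enforcement.

**Online assignment.** Azar, Naor and Rom [4] show that irrevocable assignment has optimal load overhead $\Theta(\log n)$. Inequality (4) adapts their level-by-level argument to successive clients. Bernstein, Holm and Rotenberg [6] maintain a maximum matching with $O(\log^2n)$ amortized reassignments. Both works produce an assignment to the original servers. Our policies decide only admission, and need neither overspending nor reassignment.

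**Repeated greedy choices.** Greedy edge orientation has an imbalance that is linear in the number of vertices and independent of time [1]. Repeated greedy peeling converges to the optimum for densest subgraph [7, 8]. Theorem 5 is a statement of the same kind, with an exact additive term for first-fit.

**Tools.** The link between greedy matching and comparator circuits appears in Mayr and Subramanian [12] and is developed by Cook, Filmus and Lê [9]. The upper bound in Theorem 3 uses asymmetric covering codes [10]. The maximization in Theorem 4 is a weighted form of the standard passage to a spread subfamily, used for example in [2].

## 8 Discussion and Conclusion

The online obstruction prevents a monitor from always naming the right paying grant, but it does not prevent exact admission. For fixed grants with finite quotas, additional ledgers achieve exactness at a worst-case cost of $\Theta(2^n/n)$ ledgers. Additional effects achieve it with one ledger of polynomial size, given keys or binary multiplicities.

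Exactness does not establish safety: a widened specification may pay for a workflow that the application meant to forbid. Our size bounds are polynomial in the total quota rather than in its bit length, and their degrees are large. The constructions have not been implemented or mechanized, and they do not treat resources bound at run time. It remains open whether polynomial size is possible when calls may repeat, carry no keys, and list every effect explicitly.

## References

[1] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman and O. Waarts. Fairness in scheduling. *Journal of Algorithms* 29, 1998.

[2] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.

[3] B. Ammanaghatta Shivakumar, S. Priya and P. Gao. Agenra: A language and verified core for stateful LLM agent authorization. arXiv:2608.22868, 2026.

[4] Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms* 18, 1995.

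[5] A. Barth and J. C. Mitchell. Managing digital rights using linear logic. *LICS*, 2006.

[6] A. Bernstein, J. Holm and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. arXiv:1707.06063, 2017.

[7] D. Boob, Y. Gao, R. Peng, S. Sawlani, C. Tsourakakis, D. Wang and J. Wang. Flowless: Extracting densest subgraphs without flow computations. *The Web Conference*, 2020.

[8] C. Chekuri, K. Quanrud and M. R. Torres. Densest subgraph: Supermodularity, iterative peeling, and flow. *SODA*, 2022.

[9] S. A. Cook, Y. Filmus and D. T. M. Lê. The complexity of the comparator circuit value problem. arXiv:1208.2721, 2012.

[10] J. N. Cooper, R. B. Ellis and A. B. Kahng. Asymmetric binary covering codes. *Journal of Combinatorial Theory, Series A* 100, 2002. Numbering follows arXiv:math/0309081.

[11] R. M. Karp, U. V. Vazirani and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

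[12] E. W. Mayr and A. Subramanian. The complexity of circuit value and network stability. *Journal of Computer and System Sciences* 44, 1992.
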